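# Optimal Discrepancies for Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Discrepancy, the Maximum Mean Discrepancy (MMD) and the Nuclear Discrepancy are the operator, Frobenius and nuclear norms of one matrix: the difference between the second moments of an unlabeled pool and of the queried subset. We determine how small $n$ queries can make this matrix, in the worst case over pools whose eigenvalues are bounded by a given sequence. The answer is exact up to a universal constant for every sequence, every budget and every unitarily invariant norm, and a single subset attains it for all norms. The Kadison–Singer theorem corresponds to one case of the upper bound. We then determine the risk of the learners that minimize these norms. For every spectrum, the Nuclear Discrepancy has the best guarantee on the average risk among all unitarily invariant objectives, up to a constant. For polynomial spectra the learning rates of the three objectives are strictly ordered, opposite to the tightness of their bounds, and exact minimization of the Discrepancy or the MMD can be polynomially worse than random sampling.

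## 1 Introduction

Labels are often the expensive part of a learning problem. An active learner sees a pool of unlabeled objects and decides which of them to have labeled. One principled way to decide is to bound the loss on the pool by the loss on the queries plus a divergence between the two sets, and then to make that divergence small.

Viering, Krijthe and Loog [21] compared three such divergences for kernel least squares: the Discrepancy [17], the MMD [8], and their own Nuclear Discrepancy. They identified all three as norms of the same matrix. In their experiments the loosest bound usually gave the best learner and the tightest gave the worst. Their explanation assumes that the error vector of the trained model is isotropic, which, as they note, need not hold. This leaves two questions. How small can active learning make each bound? Can the reversed ranking be proved for the trained model?

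Partial answers to the first question come from discrepancy theory. For the operator norm, the solution of the Kadison–Singer problem [18] gives a bound in terms of the largest eigenvalue of the pool, and Karnin and Liberty [15] give one in terms of the dimension. For the MMD there are upper bounds from kernel thinning [10], and bounds in terms of the eigenvalues of the MMD kernel [7]. Recent signing theorems handle operator norms with side constraints [2] and several Schatten norms at once [11]. To our knowledge, none of these results determines the optimal value for a prescribed spectrum, even for one norm and polynomially decaying eigenvalues.

We answer both questions in the minimax sense. Our upper bound uses the signing principle of Guo, Fang and Lu [12], in the form given by Karingula and Lovett [14], together with the barrier densities of Akbas and Sra [1, 2]. These tools are theirs, and we include proofs of the versions we need. The formula for the optimum, the matching upper and lower bounds, and the consequences for learning are new.

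Section 2 fixes the setting. Section 3 determines the optimal discrepancy for all norms and spectra (contribution 1). Section 4 determines the risk of the corresponding learners and proves that the nuclear norm is the best objective (contribution 2). Section 5 treats polynomial spectra. It gives an efficiently computable query order that is optimal at every budget (contribution 3) and separates the exact minimizers of the three objectives (contribution 4). Sections 6 and 7 contain the discussion and conclusion. The proofs follow in the supplementary material.

## 2 Setting and Notation

We identify objects with their feature vectors under the kernel $K$ of the model. A *pool* is a list $x_1,\dots,x_N$ of vectors in a Euclidean space of any dimension, with $|x_i|\le1$. Repetitions are allowed. For a set $Q$ of $n\le N$ indices, put
$$\Sigma=\frac1N\sum_{i=1}^Nx_ix_i^T,\qquad M_Q=\Sigma-\frac1n\sum_{i\in Q}x_ix_i^T .$$

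Let $\Phi$ be a norm on finitely supported sequences that is invariant under permutations and sign changes. Applied to the singular values $s_1(M)\ge s_2(M)\ge\cdots$, it defines a unitarily invariant norm $\Phi(M)$. We write $\|M\|_p$ for the Schatten norms. Up to a common factor, the Discrepancy is $\|M_Q\|_\infty$, the MMD with kernel $K^2$ is $\|M_Q\|_2$, and the Nuclear Discrepancy is $\|M_Q\|_1$ [21].

A *spectrum* is a sequence $\lambda_1\ge\lambda_2\ge\dots\ge0$ with sum one. The class $\mathcal P(\lambda)$ consists of the pools for which the $j$th eigenvalue of $\Sigma$ is at most $\lambda_j$ for all $j$. The optimal discrepancy is
$$D_n(\Phi)=\sup_{\mathcal P(\lambda),\ N\ge n}\ \min_{|Q|=n}\Phi(M_Q).$$

To measure learning we use the realizable setting with an isotropic target. The labels are $\langle f,x\rangle$ with $f$ standard Gaussian, so the labeling function is a Gaussian process with covariance $K$. Let $\Pi_Q$ project onto the span of the queries. As its regularization tends to zero, kernel least squares returns $\Pi_Qf$. This is the posterior mean, so no other fit has smaller expected loss. Its expected squared loss on the pool is the *average risk*
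$$R(Q)=\operatorname{tr}\big((I-\Pi_Q)\Sigma\big).$$

The letters $c,C$ denote positive constants that may change between lines, and $\asymp$ denotes equality up to such constants. They are universal, except in statements about polynomial spectra, where they may depend on the exponent. The vector of $d$ ones is $\mathbf 1_d$. Square roots of sequences are taken entrywise.

## 3 Theoretical Analysis of the Bounds

**The Optimal Value of Every Bound.** For a budget $n\ge1$, define
$$\mu_j=n\lambda_j,\qquad \Lambda_k=\sum_{j>k}\mu_j,\qquad T(l)=\sum_j\min(l,\mu_j),\qquad d=\lfloor T(1)\rfloor .$$
Here $d$ is the effective dimension at scale $1/n$. We have $1\le d\le n$, and $\mu_j<1$ for $j>d$, so $\Lambda_d\le T(1)\le2d$.

Let $Z_n$ be the set of sequences $z_1\ge\dots\ge z_d\ge0$ such that
$$z_k\le\max(1,\mu_k)\quad\text{and}\quad z_1+\dots+z_k\le T(k)\qquad\text{for all }k\le d. \tag{1}$$
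It contains $\mathbf 1_d$. Put
$$\Psi_n(\Phi)=\max_{z\in Z_n}\Phi(\sqrt z).$$

**Theorem 1 (Optimal discrepancy).** *For every spectrum, every integer $n\ge1$ and every unitarily invariant norm,*
$$c\,\frac{\Psi_n(\Phi)}n\le D_n(\Phi)\le C\,\frac{\Psi_n(\Phi)}n .$$
*Moreover, every pool in $\mathcal P(\lambda)$ with $N\geq n$ has one subset $Q$ of size $n$ such that $\Phi(M_Q)\le C\Psi_n(\Phi)/n$ for all $\Phi$.*

The second condition in (1) is the Gale–Ryser condition [20] for a bipartite graph with degrees $z_k$ on one side and degrees at most $\mu_j$ on the other. Indeed, our hard pools are built from graphs. Each edge $ij$ gives an object $(e_i+e_j)/\sqrt2$, which can only be queried an integer number of times. The rounding errors produce singular values of the order of the square roots of the degrees.

**The Three Objectives.** For the norms of [21], the maximum can be evaluated.

**Corollary 1.** *For every spectrum and every $n$,*
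$$nD_n(\|\cdot\|_\infty)\asymp\sqrt{\min(1+\mu_1,\ d)},\qquad nD_n(\|\cdot\|_2)\asymp\min_{k\ge0}\sqrt{k^2+\Lambda_k},$$
$$nD_n(\|\cdot\|_1)\asymp\sum_{k\le d}\sqrt{\min\big(1+\mu_k,\ T(k)/k\big)} .$$

The upper bound $\sqrt{1+\mu_1}$ in the first formula is the subset form of the Kadison–Singer theorem [18], up to its constant. The upper bound $\sqrt d$ replaces the ambient dimension in [15] by the effective dimension.

## 4 Optimality of the Nuclear Discrepancy

We now ask what minimizing a norm guarantees for the trained model. Let $R_n(\Phi)$ be the supremum of $R(Q)$ over all pools in $\mathcal P(\lambda)$ and all $Q$ of size $n$ with
$$\Phi(M_Q)\le2\min_{|Q'|=n}\Phi(M_{Q'}).$$

**Theorem 2 (Risk of bound minimization).** *For every spectrum, every $n$ and every $\Phi$,*
$$R_n(\Phi)\asymp\sup\Big\{\sum_jr_j:\ 0\le r_j\le\lambda_j,\ \ \Phi(r)\le D_n(\Phi)\Big\}, \tag{2}$$
*where $r$ is finitely supported. Furthermore,*
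$$c\,\frac dn\le R_n(\|\cdot\|_1)\asymp D_n(\|\cdot\|_1)\le C\,R_n(\Phi). \tag{3}$$
*A uniformly random $Q$ satisfies $\mathbb ER(Q)\le4d/n$ on every pool in $\mathcal P(\lambda)$.*

Thus no unitarily invariant objective improves on the guarantee of the Nuclear Discrepancy by more than a universal factor. Equation (2) gives the reason. Rounding errors put a floor under each objective, and the learner may overlook any set of directions whose eigenvalues have norm below that floor. The risk is the sum of the overlooked eigenvalues. A smaller norm has a lower floor, but it allows many more directions to fit under it.

The theorem also limits the whole approach. In the worst case over pools, none of these objectives improves on the risk guarantee of random sampling by more than a constant.

## 5 Learning Curves for Polynomial Spectra

Throughout this section, $\lambda_j$ is proportional to $j^{-\alpha}$ with $\alpha>1$.

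**Corollary 2.** *The optimal discrepancies and the risks have the following orders.*

| Objective | $D_n$ | $R_n$ |
|---|---|---|
| Discrepancy | $n^{-1+\frac1{2\alpha}}$ | $n^{-\frac{(\alpha-1)(2\alpha-1)}{2\alpha^2}}$ |
| MMD | $n^{-1+\frac1{\alpha+1}}$ | $n^{-\frac{2\alpha(\alpha-1)}{(\alpha+1)(2\alpha-1)}}$ |
| Nuclear, $\alpha<2$ | $n^{-1+\frac1\alpha}$ | $n^{-1+\frac1\alpha}$ |
| Nuclear, $\alpha=2$ | $n^{-1/2}\log(2n)$ | $n^{-1/2}\log(2n)$ |
| Nuclear, $\alpha>2$ | $n^{-1+\frac3{2\alpha+2}}$ | $n^{-1+\frac3{2\alpha+2}}$ |

*For every $\alpha>1$, the risk decays strictly faster for the Nuclear Discrepancy than for the MMD, and strictly faster for the MMD than for the Discrepancy.*

For example, at $\alpha=3/2$ the three bounds can be reduced to $n^{-2/3}$, $n^{-3/5}$ and $n^{-1/3}$. The corresponding risks are $n^{-2/9}$, $n^{-3/10}$ and $n^{-1/3}$. This is the ranking observed in [21].

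**Sequential Queries.** The optimal discrepancies can be reached efficiently, without knowing the budget.

**Theorem 3 (One query order).** *There is a randomized algorithm, running in expected polynomial time in real arithmetic, that orders any pool so that the following holds. If the pool belongs to $\mathcal P(\lambda)$, then its first $n$ objects $Q_n$ satisfy $\Phi(M_{Q_n})\le CD_n(\Phi)$ for all $n\le N$ and all $\Phi$. The algorithm does not use $\alpha$.*

**Exact Minimizers.** The ranking does not depend on the factor two in the definition of $R_n$, or on how ties are broken.

**Theorem 4 (Exact minimization).** *Let $p\in\{2,\infty\}$ and let $n$ be large. There is a pool in $\mathcal P(\lambda)$ on which every exact minimizer of $\|M_Q\|_p$ has $R(Q)\ge cR_n(\|\cdot\|_p)$.*

On these pools, random sampling and every minimizer of the Nuclear Discrepancy have a risk that is smaller by a power of $n$.

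## 6 Discussion

Our upper bounds hold for every pool, but the lower bounds concern the worst pool with a given spectrum. They use the linear kernel and repeated objects, so a particular dataset or kernel may be easier. For the polynomial rates of $D_n$, normalizing the kernel does not help. Appending the coordinate $\sqrt{1-|x|^2}$ cannot decrease $\Phi(M_Q)$, and it shifts the eigenvalue bounds by at most one place.

A second point is computation. Theorem 3 is algorithmic, while our proof of Theorem 1 for arbitrary spectra only shows existence. We analyze global minimizers, and do not obtain rates for the greedy procedures used in [21].

Finally, our lower bounds rely on equal weights. Free weights, as used in domain adaptation, remove the rounding obstruction. The analogue of Theorem 1 for weighted subsets is not addressed here.

## 7 Conclusion

We determined the minimax value of every unitarily invariant discrepancy from the spectrum of the pool, and showed that one subset attains all of these values. We also determined the risk of the learners that minimize them. The Nuclear Discrepancy is the best objective in this family for the average risk, and its advantage over the two tighter bounds is polynomial for every polynomial spectrum.

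# Supplementary Material

## A Background Theory

### A.1 Singular Values

For nonnegative sequences, write $u\prec v$ if for every $l$ the $l$ largest entries of $u$ have sum at most that of the $l$ largest entries of $v$. This relation is preserved by concatenation, and it implies $\Phi(u)\le\Phi(v)$. In particular, if $a$ entries of $v$ sum to at least $at$, then $t\mathbf 1_a\prec v$.

Multiplication by a contraction does not increase any singular value. If $A-B$ has rank at most $r$, then $s_{r+i}(A)\le s_i(B)$. See [5, Chapters III and IV].

### A.2 Signs from a Nearly Invariant Distribution

**Lemma 1** ([14, Lemma 1.4], after [12]). *Let $\nu$ be a finitely supported probability distribution on a Euclidean space, with mean $\bar\nu$. Suppose its total variation distance to its translate by $6v_i$ is at most $1/3$, for $i=1,\dots,m$. Then $\bar\nu+\sum_i\varepsilon_iv_i\in\operatorname{conv}(\operatorname{supp}\nu)$ for some signs $\varepsilon_i$.*

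*Proof.* We recall the induction on $m$. The case $m=0$ is clear. Put $v=v_m$, and define a distribution in one more dimension by
$$\nu'(y,0)=\tfrac12\max_\pm\nu(y\pm3v),\qquad\nu'(y,1)=\tfrac12\min_\pm\nu(y\pm3v).$$
Its mean is $(\bar\nu,\beta)$ with $\beta\ge1/3$. Sorting two numbers is an $\ell_1$ contraction, so $\nu'$ satisfies the hypothesis for the vectors $(v_i,0)$. Hence some $(\bar\nu+\sum_{i<m}\varepsilon_iv_i,\ \beta)$ is a convex combination of points of $\operatorname{supp}\nu'$.

Move each point with last coordinate $0$ by $\pm3v$ into $\operatorname{supp}\nu$. This shifts the combination by $av$ with $|a|\le2$. The other points have total weight $\beta$, and can be moved by any multiple of $v$ between $-3$ and $3$ while landing in $\operatorname{conv}(\operatorname{supp}\nu)$. They can therefore contribute any shift between $-v$ and $v$. One choice makes the total shift equal to $v$ or $-v$. ∎

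### A.3 A Density with a Spectral Barrier

The next lemma is a variant of [2, Lemma 3.3] for positive semidefinite matrices. Its proof follows the matrix-weighted Poincaré method of [1]; see also [4, 9].

**Lemma 2.** *Let $A_1,\dots,A_m\succeq0$ satisfy $\operatorname{tr}A_i\le1$ and $\sum_iA_i^2\preceq I$. Let $H\succeq I$ be an $m\times m$ matrix with $H_{ii}\le3$. There is an even probability density $\rho$ on $\mathbb R^m$, supported on $\{\|\sum_iy_iA_i\|_\infty\le3\}$, such that $\int|\partial_i\rho|\le3$ for all $i$ and*
$$\mathbb E\,e^{\langle w,y\rangle}\le e^{w^TH^{-1}w/2}\quad\text{for all }w. \tag{4}$$

*Proof.* For $0\le s\le1/3$, put $B_i=sA_i$, $X=\sum_iy_iB_i$ and $G=(I-X)^{-1}$. Define
$$\rho=e^{-U}\ \propto\ e^{-y^THy/2}\det(I-X^2)^4\,\mathbf 1\{\|X\|_\infty<1\}.$$
This density is $C^2$ on $\mathbb R^m$. With $\tilde B_i=G^{1/2}B_iG^{1/2}$ and $G'=(I+X)^{-1}$,
$$\partial_i\partial_jU=H_{ij}+4\operatorname{tr}(\tilde B_i\tilde B_j)+4\operatorname{tr}(G'B_iG'B_j). \tag{5}$$
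The last two terms are Gram matrices, so $\nabla^2U\succeq H$. The Brascamp–Lieb inequality [6] states that $\operatorname{Var}\varphi\le\mathbb E\,\nabla\varphi^T(\nabla^2U)^{-1}\nabla\varphi$. Applied to the exponential tilts of $\rho$, it bounds the Hessian of the log moment generating function by $H^{-1}$. This gives (4).

*Step 1: a weighted Poincaré inequality.* Let $\Omega=\{U<r\}$ with $r>U(0)$. This is a bounded, symmetric, convex domain with smooth boundary. Write $|u|_G^2=u^TGu$. We claim that smooth vector-valued functions satisfy
$$\min_{v}\int_\Omega|u-v|_G^2\,\rho\le\sum_i\int_\Omega|\partial_iu|_G^2\,\rho, \tag{6}$$
where $v$ ranges over constant vectors.

The right side is the quadratic form of $-L$ with Neumann boundary conditions, where
$$Lu=\sum_i(\partial_i^2u+\Gamma_i\partial_iu),\qquad\Gamma_i=(\rho G)^{-1}\partial_i(\rho G)=B_iG-(\partial_iU)I .$$
By standard elliptic theory, $-L$ has discrete spectrum, its eigenfunctions are smooth on $\overline\Omega$, and its kernel consists of the constants. Let $-Lu=\kappa u$ with $\kappa>0$, and put $u_j=\partial_ju$. Differentiate the equation, pair with $\rho Gu_j$, and integrate by parts:
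$$\kappa\sum_j\int_\Omega|u_j|_G^2\rho=\sum_{i,j}\int_\Omega|\partial_iu_j|_G^2\rho-\sum_j\int_{\partial\Omega}u_j^TG\,\partial_{\mathbf n}u_j\,\rho-\sum_{i,j}\int_\Omega u_j^TG(\partial_j\Gamma_i)u_i\,\rho .$$

Differentiating $\partial_{\mathbf n}u=0$ tangentially turns the boundary term, including its sign, into $\int_{\partial\Omega}\sum_{a,b}G_{ab}\,\mathrm{II}(\nabla u^a,\nabla u^b)\rho$. Here $u^a$ are the components of $u$ and $\mathrm{II}$ is the second fundamental form. This term is nonnegative by convexity.

For the last term, put $h_i=G^{1/2}u_i$ and $W_{abc}=\sum_i(\tilde B_i)_{ab}(h_i)_c$. Including its sign, its integrand against $\rho$ is
$$\sum_{i,j}(\partial_i\partial_jU)\,h_i^Th_j-\sum_{i,j}h_j^T\tilde B_i\tilde B_jh_i .$$
By Cauchy–Schwarz, the subtracted sum satisfies
$$\sum_{a,b,c}W_{abc}W_{bca}\le\sum_{a,b,c}W_{abc}^2=\sum_{i,j}\operatorname{tr}(\tilde B_i\tilde B_j)\,h_i^Th_j .$$
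By (5), the integrand is at least $\sum_i|h_i|^2$. Thus $\kappa\ge1$, which proves (6).

*Step 2: the mean resolvent.* Apply (6) to $u=(I-X)\xi$ for a fixed vector $\xi$, and let $r\to\infty$. Since $Gu=\xi$ and $\mathbb EX=0$, we obtain, with $\bar G=\mathbb EG$,
$$I-\bar G^{-1}\preceq\sum_iB_i\bar GB_i .$$
So $g(s)=\|\bar G\|_\infty$ satisfies $1-1/g\le s^2g$. This excludes $g=2$ for $s\le1/3$. The function $g$ is continuous by dominated convergence, and $g(0)=1$. Hence $g(1/3)<2$. From now on $s=1/3$.

*Step 3: the derivatives.* Fix $i$ and let $\varphi=\operatorname{tr}\tilde B_i$. Then $\mathbb E\varphi\le2/3$ and $\|\tilde B_i\|_2\le\varphi$. For any direction $w$,
$$|\partial_w\varphi|=\Big|\operatorname{tr}\Big(\tilde B_i\sum_jw_j\tilde B_j\Big)\Big|\le\tfrac12\varphi\sqrt{w^T\nabla^2U\,w}.$$
Brascamp–Lieb gives $\operatorname{Var}\varphi\le\mathbb E\varphi^2/4$, so $\mathbb E\varphi^2\le16/27$. Integration by parts, (5) and the symmetry $y\mapsto-y$ now give
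$$\Big(\int|\partial_i\rho|\Big)^2\le\mathbb E(\partial_iU)^2=\mathbb E\,\partial_i^2U\le3+8\,\mathbb E\varphi^2<9 .\qquad∎$$

## B Proofs

### B.1 Proof of Theorem 1: Upper Bound

Fix a pool. Let $P_k$ project onto the orthogonal complement of the first $k$ eigenvectors of $\Sigma$, with $P_k=0$ once $k$ reaches the dimension. For $y\in\mathbb R^N$, put $S(y)=\sum_iy_ix_ix_i^T$.

Given numbers $a_k\ge k+1$ and $b_k\ge1$, let $[y]_{a,b}$ be the least $t$ such that, for all $k\ge0$:

1. $|\sum_iy_i|\le t$;
2. $\|(I-P_k)S(y)(I-P_k)\|_\infty\le t\sqrt k$;
3. $\|P_kS(y)\|_2\le t\sqrt{a_k}$;
4. $|\operatorname{tr}P_kS(y)|\le t\sqrt{(k+1)a_k}$;
5. $\|P_kS(y)P_k\|_\infty\le t\sqrt{b_k}$.

This is a seminorm, bounded by $\sum_i|y_i|$. We use two choices of parameters. For a set $J$ of indices, $[\cdot]_J$ has
$$a_k^J=k+1+\operatorname{tr}P_kS(\mathbf 1_J),\qquad b_k^J=\max\big(1,\|P_kS(\mathbf 1_J)P_k\|_\infty\big).$$
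For a real budget $n\ge1$, $[\cdot]_n$ has
$$a_k=k+1+\Lambda_k,\qquad b_k=\max(1,\mu_{k+1}).$$

#### B.1.1 One Signing

**Lemma 3.** *For every $J$ there is $\varepsilon\in\{\pm1\}^J$, extended by zero, with $[\varepsilon]_J\le C$.*

*Proof.* Work in $\mathbb R^J$, and put $H_{ij}=\delta_{ij}+\langle x_i,x_j\rangle^2+1$. We first show that any random $y$ satisfying (4) meets conditions 1–4, for a universal $t$, with probability at least $0.95$.

The matrix $H$ dominates each of $I$, $\mathbf 1\mathbf 1^T$ and $S^*S$. So $\sum_iy_i$ is subgaussian with variance proxy $1$. For any matrix $V$, the variable $\langle V,S(y)\rangle$ is subgaussian with variance proxy
$$\min\Big(\|V\|_2^2,\ \sum_{i\in J}(x_i^TVx_i)^2\Big).$$
Condition 1 therefore fails with probability at most $2e^{-t^2/2}$. For a given $k$, condition 4 fails with probability at most $2e^{-t^2(k+1)/2}$. For $k\geq1$, a $1/4$-net of the sphere shows that condition 2 fails with probability at most $2\cdot9^ke^{-t^2k/8}$.

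View $Y=P_kS(y)$ as a vector. It has a covariance proxy $\Gamma\preceq I$ with $\operatorname{tr}\Gamma\le\sum_{i\in J}|P_kx_i|^2\le a_k^J$. Integrating its moment generating function against a Gaussian gives
$$\mathbb Ee^{\|Y\|_2^2/4}\le\det(I-\Gamma/2)^{-1/2}\le e^{a_k^J/2}.$$
So condition 3 fails with probability at most $e^{-(t^2/4-1/2)(k+1)}$, for $t\ge2$. For a large universal $t$, the sum of all these probabilities is below $0.05$.

For condition 5, let $k_r=\min\{k:b_k^J\le2^r\}$ and define
$$A_i=\frac14\bigoplus_{r=0}^{\lceil\log_2N\rceil}2^{-r/2}P_{k_r}x_ix_i^TP_{k_r}.$$
Then $\operatorname{tr}A_i\le1$ and $\sum_{i\in J}A_i^2\preceq I$. Draw $y$ from the density of Lemma 2. Given $k$, choose $r$ with $b_k^J\le2^r<2b_k^J$. Since $k_r\le k$,
$$\|P_kS(y)P_k\|_\infty\le12\cdot2^{r/2}\le17\sqrt{b_k^J}.$$

Consequently there is a compact symmetric convex set $\mathcal K\subset\{[y]_J\le C\}$ of probability at least $0.9$. Condition $y$ on $\mathcal K$ and multiply it by $90$. The resulting law is symmetric. Its total variation distance to its translate by $6e_i$ is at most
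$$0.2+\tfrac12\cdot\tfrac6{90}\cdot3<\tfrac13 .$$
Rounding to the grid $q^{-1}\mathbb Z^J$, for an integer $q$, preserves both properties. Apply Lemma 1 with $v_i=e_i$ and let $q\to\infty$. Since there are finitely many sign vectors, one of them lies in $90\mathcal K$. ∎

#### B.1.2 Rounding to a Subset

We round binary digits, as in [16]. Let $w^0=(n/N)\mathbf 1$, so $S(w^0)=n\Sigma$. Start from a dyadic $w\in[0,1]^N$ within $\ell_1$ distance one of $w^0$.

Suppose the entries of $w$ are multiples of $h=2^{-j}$, with $j\ge1$. Let $J$ index the odd multiples, and replace $w$ by $w+h\varepsilon$, with $\varepsilon$ from Lemma 3. The new entries are multiples of $2h$ in $[0,1]$.

Put $\kappa=1+[w-w^0]_n$ before this step. We have $S(\mathbf 1_J)\preceq S(w)/h$, so conditions 4 and 5 give
$$a_k^J\le(\kappa/h)\,a_k,\qquad b_k^J\le(\kappa/h)\,b_k .$$
Hence $[h\varepsilon]_n\le C\sqrt{\kappa h}$, and the step increases $\sqrt\kappa$ by at most $C\sqrt h$. These increments have a bounded sum. We finish with $w\in\{0,1\}^N$ and
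$$[w-w^0]_n\le C. \tag{7}$$
By condition 1, changing at most $C$ entries makes $w$ the indicator of a set $Q$ of size exactly $n$. This preserves (7) with a larger constant.

#### B.1.3 From the Seminorm to All Norms

Let $E=S(w-w^0)$, where $w\ge0$ satisfies (7), and write $s_i=s_i(E)$.

Given $l\ge1$, take $k=\#\{j:\mu_j>l\}$. Then $T(l)=lk+\Lambda_k$ and $a_k\le2T(l)$. Decompose
$$E=(I-P_k)E(I-P_k)+P_kE+(I-P_k)EP_k .$$
Conditions 2 and 3 give
$$\Big(\sum_{i\le l}s_i^2\Big)^{1/2}\le C\sqrt{lk}+C\sqrt{a_k}\le C\sqrt{T(l)}. \tag{8}$$

For any $k\ge1$, the matrix $E-P_{k-1}EP_{k-1}$ has rank at most $2k-2$. Condition 5 therefore gives
$$s_{2k-1}^2\le C\max(1,\mu_k). \tag{9}$$
By (8) and (9), the sequence $(s_{3k-2}^2/C)_{k\le d}$ lies in $Z_n$ for a suitable $C$. Hence $\Phi(s_1,\dots,s_{3d})\le C\Psi_n(\Phi)$.

For the remaining singular values, positivity of $S(w)$ and condition 4 give
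$$\|P_dEP_d\|_1\le\operatorname{tr}P_dS(w)+\Lambda_d\le Cd .$$
Since $s_{2d+i}\le s_i(P_dEP_d)$, we get $s_{3d+1}\le C$ and $\sum_{i>3d}s_i\le Cd$. So $(s_i)_{i>3d}\prec C\mathbf 1_d$. As $\mathbf 1_d\in Z_n$, we conclude that $\Phi(E)\le C\Psi_n(\Phi)$ for every $\Phi$. For $w=\mathbf 1_Q$ we have $E=-nM_Q$. ∎

### B.2 Proof of Theorem 1: Lower Bound

We describe a pool by finitely many vectors $x$ with rational weights $w_x\geq0$ of total at most $n$. The zero vector receives any remaining weight. Take $w_xN/n$ copies of each $x$, choosing $N$ so that all nonzero multiplicities are integers at least $n$. Then
$$n\Sigma=\sum_xw_xxx^T,\qquad nM_Q=E(t):=\sum_x(w_x-t_x)xx^T,$$
where $t_x$ counts the queried copies of $x$. If the total weight is below $n$, every vector of nonnegative integers with $\sum_xt_x\le n$ can occur.

#### B.2.1 Diagonal Pools

We first show that
$$nD_n(\Phi)\ge c\,\Phi(\mathbf 1_d). \tag{10}$$
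Use the vectors $e_j/2$ with weights $w_j\le4\mu_j$. It suffices to force at most $d$ of the numbers $|w_j-t_j|$ to sum to at least $cd$. Let $k=\#\{j:\mu_j\ge1/8\}$.

If $k\ge d/2$, give weight $1/2$ to the first $\min(k,d)$ vectors. Each of them has error at least $1/2$.

If $k<d/2$, then $\Lambda_k>d/2$. Choose finitely supported rational weights $w_j\le2\mu_j$ with total exactly $n$ and with $\sum_{j>k}w_j\ge d/2$. Put $\tau=\sum_{j>k}t_j$. If $\tau\le d/4$, then $\sum_{j\le k}(t_j-w_j)\ge d/4$. If $\tau>d/4$, note that each queried $j>k$ has $t_j-w_j\ge3t_j/4$. At most $d$ of these errors then sum to at least $3d/16$. This proves (10).

#### B.2.2 Graph Pools

**Lemma 4.** *Let $\mu$ be any nonincreasing summable nonnegative sequence, with $T(l)=\sum_j\min(l,\mu_j)$. Suppose $z_1\ge\dots\ge z_m\ge64$ satisfy $z_k\le\mu_k$ and $z_1+\dots+z_k\le T(k)$ for all $k$. For each $\Phi$ there are finitely many unit vectors, with rational weights of total at most $\frac12\sum_j\mu_j$, such that*
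$$\sum_xw_xxx^T\preceq\operatorname{diag}(\mu)\qquad\text{and}\qquad\Phi(E(t))\ge c\,\Phi(\sqrt z)$$
*for all nonnegative integer vectors $t$.*

*Proof.* All vectors will be edges $(e_i+e_j)/\sqrt2$. The *load* of a coordinate is the total weight of its edges. Since $\frac12(e_i+e_j)(e_i+e_j)^T\preceq e_ie_i^T+e_je_j^T$, both conditions on the weights hold if each coordinate $j$ has load at most $\mu_j$. We use two kinds of components.

*Blocks.* Let $a\le b$, and join $a$ row coordinates to $b$ column coordinates with weights $\Theta\in[0,1]^{a\times b}$. Rows have load at most $b$, and columns have load at most $a$.

Let $\mathcal B$ be the nuclear norm ball of radius $ca\sqrt b$ in $\mathbb R^{a\times b}$. A standard Gaussian matrix $G$ of this size has $\mathbb E\|G\|_\infty\le2\sqrt b$. Urysohn's inequality therefore gives, for small $c$,
$$\operatorname{vol}(\mathcal B)^{1/(ab)}\le\frac C{ab}\,\mathbb E\sup_{B\in\mathcal B}\langle G,B\rangle<1 .$$
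So the closed set $\mathcal B+\mathbb Z^{a\times b}$ misses some rational $\Theta\in[0,1]^{a\times b}$, which we use as the weights. For every $t$, the off-diagonal block $(\Theta-t)/2$ has rank at most $a$ and nuclear norm at least $ca\sqrt b$. Hence the error $E$ of this component satisfies
$$c\sqrt b\,\mathbf 1_a\prec s(E). \tag{11}$$

*Stars.* Let $b\geq1$, and join one row coordinate $e$ to leaves $j$, with weights $w_j\le1/2$ of total $W\in[b/4,b]$. Put $\tau=\sum_jt_j$. If $\tau\le W/2$, then $e^TEe\ge W/4$. Otherwise, $|w_j-t_j|\ge t_j/2$ gives $|Ee|\ge\sqrt\tau/4$. In both cases $\|E\|_\infty\ge\sqrt b/16$, which is (11) with $a=1$.

For components on disjoint coordinates, $E(t)$ is a direct sum and the bounds (11) concatenate. It remains to pack components within the allowed loads. Let $h=\max\{k:z_k\ge k\}$. By the triangle inequality, it suffices to give one construction for $(z_k)_{k>h}$ and another for $(z_k)_{k\le h}$.

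*The entries $k>h$.* Start at $k=h+1$. Put $b=\lfloor z_k/4\rfloor$, place a $b\times b$ block on the first $2b$ unused coordinates, and increase $k$ by $8b$. Repeat while $k\le m$.

When we treat $k$, at most $k/4$ coordinates are already used, and $2b\le k/2$. All coordinates of the new block thus have index at most $k$, and they allow load $\mu_k\ge b$. This block has $b$ rows and accounts for at most $8b$ entries of $z$, each at most $8b$. So $\Phi(E(t))\ge c\,\Phi((\sqrt{z_k})_{k>h})$.

*The entries $k\le h$.* Use the first $h'=\lceil h/128\rceil$ coordinates as rows. Keeping only $z_1,\dots,z_{h'}$ loses at most a factor $128$ in the norm.

We group the coordinates into *slots*. Each coordinate with $\mu_j\ge1$ is a slot of capacity $\lfloor\mu_j\rfloor$. The other coordinates are grouped greedily into finite bundles of $\mu$-mass in $[1,2)$, each a slot of capacity one. Mass at most one is left over. List the capacities in this order as $\nu_1\ge\nu_2\ge\cdots$, followed by zeros. For any integer $D\ge0$,
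$$T(k)\le1+2\sum_j\min(k,\nu_j)\le1+2kD+2\sum_{j>D}\nu_j .$$
If $D\le z_k/8$, then $1$ and $2kD$ are each at most $(z_1+\dots+z_k)/4$. Hence
$$z_1+\dots+z_k\le4\sum_{j>D}\nu_j. \tag{12}$$

Put row $k\le h'$ in class $r$ if $2^r\le z_k/16<2^{r+1}$, so that $r\ge2$. Let $m_r$ count the rows of class $r$. Let *shelf* $p$ consist of the slots $2^p<j\le2^{p+1}$, all of capacity at least $c_p=\nu_{2^{p+1}}$. Apply (12) with $D=2^{r+1}$ to the last row of class at least $r$. This yields
$$\sum_{r'\ge r}m_{r'}2^{r'}\le\sum_{p\ge r}2^pc_p\qquad\text{for every }r .$$
Treating the classes in decreasing order, we can therefore choose reals $m_{rp}\ge0$, for $p\geq r$, with
$$\sum_{p\ge r}m_{rp}=m_r,\qquad\sum_{r\le p}m_{rp}2^r\le2^pc_p .$$

Whenever $m_{rp}>0$, reserve $\lceil m_{rp}/c_p\rceil$ groups of $b_r=2^{r-2}$ slots on shelf $p$. These groups can be disjoint, because together they need at most
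$$\sum_{r\le p}(m_{rp}/c_p+1)2^{r-2}\le2^{p-2}+2^{p-1}$$
of its $2^p$ slots. Distribute the rows of class $r$ over their groups, with at most $c_p$ rows in any group on shelf $p$.

A row $k$ of class $r$ has $z_k\ge b_r>z_k/128\ge h/128$. Thus $b_r\ge h'$. It follows that no group has more rows than slots, and that no reserved slot is a row coordinate.

If a group has $a\ge2$ rows, its slots are single coordinates with $\mu_j\ge a$. Place an $a\times b_r$ block on it. If it has one row, place a star on all coordinates in its slots, with rational weights between $\frac14\min(1,\mu_j)$ and $\frac12\min(1,\mu_j)$. All loads are allowed. By (11), each row $k$ contributes an entry $c\sqrt{b_r}\ge c\sqrt{z_k/128}$, as required. ∎

To finish the proof of Theorem 1, let $z$ attain $\Psi_n(\Phi)$. Its entries below $64$ contribute at most $8\Phi(\mathbf 1_d)$, which is covered by (10). Its other entries satisfy the hypotheses of Lemma 4. Hence $nD_n(\Phi)\ge c\Psi_n(\Phi)$. ∎

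### B.3 Proof of Corollary 1

**Operator norm.** The largest feasible $z_1$ is $\min(\max(1,\mu_1),T(1))$.

**Frobenius norm.** For any $k\ge0$ and $z\in Z_n$,
$$\sum_jz_j\le T(k)+\Lambda_k+d\le k^2+k+3\Lambda_k .$$
Conversely, let $h$ be the last index with $\mu_h\ge h$, or zero if there is none. The sequence $z_j=\min(h,\mu_j)$, $j\le d$, is feasible: its first $l$ entries sum to $lh\le T(l)$ if $l\le h$, and to at most $T(h)$ otherwise. Since $\mu_j<h+1$ for $j>h$ and $\Lambda_d\le2d$, we have $h^2+\Lambda_h\le\sum_jz_j+3d$. The feasible sequence $\mathbf 1_d$ accounts for the last term.

**Nuclear norm.** Put $\delta_k=\min(\max(1,\mu_k),T(k)/k)$ and $A=\sum_{k\le d}\sqrt{\delta_k}$. The sequence $\delta$ is nonincreasing and dominates every $z\in Z_n$. This gives the upper bound.

Let $m$ be the first index with $\sum_{k\le m}\sqrt{\delta_k}\ge A/2$. Then $A\le4\sqrt{mT(m)}$. The sequence $z_k=\min(\delta_k,\delta_m)$ satisfies
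$$\sum_k\sqrt{z_k}\ge A/2,\qquad\sum_kz_k\le A\sqrt{\delta_m}\le4T(m).$$
For $l<m$, its first $l$ entries sum to $l\delta_m\le T(l)$. So $z/4\in Z_n$, which gives the lower bound. ∎

### B.4 Proof of Theorem 2

Write $\Psi=\Psi_n(\Phi)$. Call a finitely supported sequence $r$ *admissible* if $0\le r_j\le\mu_j$ and $\Phi(r)\le\Psi$. Sorting preserves admissibility, so we take $r$ nonincreasing. By Theorem 1 and scaling, (2) says that $nR_n(\Phi)$ is comparable to the supremum of $\sum_jr_j$ over admissible $r$.

**Upper bound.** The projection $I-\Pi_Q$ annihilates the queries, so
$$(I-\Pi_Q)\Sigma(I-\Pi_Q)=(I-\Pi_Q)M_Q(I-\Pi_Q).$$
The eigenvalues of this matrix sum to $R(Q)$, are bounded by $\lambda_j$, and have norm at most $\Phi(M_Q)\le2D_n(\Phi)$. This proves the upper bound in (2).

**Lower bound.** First give the vectors $e_j$ rational weights at most $\min(1,\mu_j)/3$, finitely many of them nonzero, with total at least $d/4$. Querying only zero vectors minimizes every diagonal entry of $E(t)$ in absolute value. Hence
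$$nR_n(\Phi)\ge d/4. \tag{13}$$

Suppose $\Psi\le46\,\Phi(\mathbf 1_d)$. By Section A.1, every admissible $r$ has $\sum_{j\le d}r_j\le46d$. Also $\sum_{j>d}r_j\le\Lambda_d\le2d$. So (13) suffices in this case.

Otherwise, let $z$ attain $\Psi$. Let $z'$ consist of those of $z_1/2,z_3/2,z_5/2,\dots$ that are at least $64$. Then $\Psi\le3\Phi(\sqrt{z'})+23\Phi(\mathbf 1_d)$, so $\Phi(\sqrt{z'})\ge\Psi/6$. Lemma 4 applies to $z'$ and $(\mu_1,\mu_3,\dots)$. It gives a graph on the odd coordinates whose error always has norm at least $c_1\Psi$, for a universal $c_1\le1$.

Given an admissible $r$, add the vectors $e_{2j}$ with rational weights between $c_1r_{2j}/4$ and $c_1r_{2j}/2$. The total weight is at most $n/2$. Take an exact minimizer for this pool, and replace each of its queries on an even coordinate by a zero vector. The graph error is unchanged, and the error on the even coordinates has norm at most $c_1\Psi$. Each of these two norms is at most the minimum of $\Phi(E(t))$. So the new set is within a factor two of optimal. It misses all even coordinates, which shows that
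$$nR_n(\Phi)\ge c\sum_{j\ge2}r_j. \tag{14}$$

It remains to bound $r_1$. The sequence $r^z=(\sqrt{z_k})_{k:\,z_k>1}$ is admissible. Also $r_1\Phi(\mathbf 1_1)\le\Psi\le\Phi(\mathbf 1_1)\sum_k\sqrt{z_k}$ and $z_1\le2d$. Thus
$$r_1\le3d+\sum_{j\ge2}r_j^z\le CnR_n(\Phi)$$
by (13) and (14). This proves (2).

**Comparison of the norms.** By (2), $R_n(\|\cdot\|_1)\le CD_n(\|\cdot\|_1)$. Now let $z$ attain $\Psi_n(\|\cdot\|_1)$. The set $Z_n$ does not depend on the norm, so $r^z$ is admissible for every $\Phi$. By (2) and (13),
$$\Psi_n(\|\cdot\|_1)\le d+\sum_jr_j^z\le CnR_n(\Phi).$$
Together with Theorem 1 and (13), this proves (3).

**Random sampling.** We use the standard leave-one-out argument; see [19]. Let $\xi_1,\xi_2,\dots$ be independent draws from the pool, and put $S_m=\sum_{i\le m}\xi_i\xi_i^T$. The squared distance from $\xi_{n+1}$ to the span of the earlier draws is at most
$$\xi_{n+1}^T(I+S_n)^{-1}\xi_{n+1}\le2\,\xi_{n+1}^T(I+S_{n+1})^{-1}\xi_{n+1}.$$
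By exchangeability and concavity, the expectation of the right side is
$$\frac2{n+1}\,\mathbb E\operatorname{tr}\big(S_{n+1}(I+S_{n+1})^{-1}\big)\le\frac{2T(1)}n\le\frac{4d}n .$$
A uniform subset of size $n$ can be coupled to contain the first $n$ draws. ∎

### B.5 Proof of Corollary 2

For $1\le l\le n$ we have $T(l)\asymp l(n/l)^{1/\alpha}$, so $d\asymp n^{1/\alpha}$. Put
$$\zeta_k(n)=\min\big((n/k)^{1/\alpha},\ nk^{-\alpha}\big).$$
Every $z\in Z_n$ satisfies $z_k\le C\zeta_k(n)$. Conversely, $(c\zeta_k(n))_{k\le d}\in Z_n$, because $\sum_{k\le l}(n/k)^{1/\alpha}\le CT(l)$. Therefore, uniformly in $\Phi$ and in real $n\ge1$,
$$\Psi_n(\Phi)\asymp\Phi\Big(\big(\sqrt{\zeta_k(n)}\big)_{k\le n^{1/\alpha}}\Big). \tag{15}$$

The two terms in $\zeta_k$ cross at $h=n^{1/(\alpha+1)}$. The operator norm in (15) is $n^{1/(2\alpha)}$, and the Frobenius norm has order $h$. The nuclear norm has order
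$$h^{3/2}+\sqrt n\sum_{h<k\le n^{1/\alpha}}k^{-\alpha/2}.$$
This gives the column $D_n$.

For the Schatten $p$-norm, choose an integer $k\geq1$ with $k^{1/p-\alpha}\asymp D_n$. Hölder's inequality bounds the supremum in (2) by $k^{1-1/p}D_n+Ck^{1-\alpha}$. The sequence $ck^{-\alpha}\mathbf 1_k$ attains this order. So $R_n\asymp D_n^{(\alpha-1)/(\alpha-1/p)}$, which gives the column $R_n$.

Let $\gamma_p$ be the decay exponent of the risk. Then
$$\frac{\gamma_\infty}{\gamma_2}=\frac{4\alpha^3-3\alpha+1}{4\alpha^3}<1,\qquad\frac{\gamma_2}{\gamma_1}=\max\Big(\frac{2\alpha^2}{2\alpha^2+\alpha-1},\ \frac{4\alpha(\alpha-1)}{(2\alpha-1)^2}\Big)<1 .\qquad∎$$

### B.6 Proof of Theorem 3

For polynomial spectra we may drop condition 5 from the seminorms. The rounding argument of Section B.1.2 works for conditions 1–4 alone, and condition 5 was otherwise used only for (9). Since $E-P_{k-1}E$ has rank at most $k-1$, condition 3 now gives
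$$s_{2k-1}(E)^2\le\|P_{k-1}E\|_2^2/k\le C(1+\Lambda_{k-1}/k)\le C\max(1,\mu_k).$$

Given vectors $v_i$ of length at most one, the Gram–Schmidt walk [3] produces random signs in polynomial time such that $\mathbb E\exp\langle u,\sum_i\varepsilon_iv_i\rangle\le\exp(|u|^2/2)$ for all $u$ [13]. Use $v_i=H^{1/2}e_i/\sqrt3$, with $H$ from Lemma 3. Then $\varepsilon/\sqrt3$ satisfies (4), so conditions 1–4 hold with a universal constant with probability at least $0.95$. They can be checked in polynomial time from the eigendecomposition of the kernel matrix. Repeat until they hold.

Split the pool according to these signs, and split each part recursively, down to depth $\lfloor\log_2N\rfloor$. List the objects by reading the leaves from left to right.

Consider a node $V$ at depth $j$, with ancestors $V_0,\dots,V_j=V$, and put $m=N2^{-j}$. The vectors $2^{i-j}\mathbf 1_{V_i}$ form a run of the rounding procedure for the real budget $m$. This holds for all nodes at once, because $[\cdot]_J$ does not depend on the budget and is invariant under negation. Thus $|V|=m+O(1)$, and Section B.1.3 gives
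$$\Phi\big(S(\mathbf 1_V)-|V|\Sigma\big)\le C\Psi_m(\Phi).$$

The set $Q_n$ is a disjoint union of at most one node at each depth and $O(1)$ further objects. Each of these nodes has $m\le Cn$. By (15), $\Psi_m(\Phi)\le C(m/n)^{1/(2\alpha)}\Psi_n(\Phi)$ in this range, so their errors have sum at most $C\Psi_n(\Phi)$. Each further object contributes at most $2\Phi(\mathbf 1_1)\le2\Psi_n(\Phi)$. The lower bound of Theorem 1 completes the proof. ∎

### B.7 Proof of Theorem 4

We use the weighted description of Section B.2. In each construction the vectors named $e$, $f$ and $g$ are orthonormal. We show that no minimizer queries an object with a component along any $g_l$.

#### B.7.1 The Discrepancy

Choose a perfect square $b\asymp n^{1/\alpha}$ and an integer $k\asymp(n/\sqrt b)^{1/\alpha}$, with small enough constants that
$$\mu_1\ge b,\qquad\mu_{k+1}\ge\sqrt b,\qquad\mu_{k+b+1}\ge1 .$$
Put $\eta=1/(4n)$. The pool consists of:

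- $(e+f_j)/2$ with weight $1/4$, and $f_j/2$ with weight $3/4$, for $j\le b$;
- $g_l/2+\eta e$ and $g_l/2-\eta e$, each with weight $\sqrt b/8$, for $l\le k$;
- $e/2$, with a weight in $(0,1]$ chosen so that $n\,e^T\Sigma e\in\frac14\mathbb Z$.

The total weight is $o(n)$. The matrix $n\Sigma$ is dominated by the diagonal matrix with entry $b$ on $e$, $\sqrt b$ on each $g_l$, and $1$ on each $f_j$. So the pool lies in $\mathcal P(\lambda)$.

Query each $f_j/2$ once, query enough copies of $e/2$ to cancel the $(e,e)$ entry, and fill the budget with zero vectors. The error has entries $1/16$ at $(e,f_j)$ and $(f_j,e)$, entries $\sqrt b/16$ at $(g_l,g_l)$, and zeros elsewhere. Its operator norm is $\sqrt b/16$.

Every selection has $|e^TEf_j|\ge1/16$ for all $j$. If it contains $\tau\ge1$ objects of the second kind, then $e^TEe\in\frac14\mathbb Z-\eta^2\tau$, which is nonzero. In that case $\|E\|_\infty\ge|Ee|>\sqrt b/16$. So every minimizer misses all the $g_l$, and
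$$R(Q)\ge\frac{k\sqrt b}{16n}\asymp k^{1-\alpha}\asymp R_n(\|\cdot\|_\infty).$$

#### B.7.2 The MMD

Choose a multiple of four $a\asymp n^{1/(\alpha+1)}$ and an integer $k\asymp(n/a)^{2/(2\alpha-1)}$. Then $a=o(k)$, $k=o(a^2)$ and $a^2=o(n)$. Put $L=\lfloor a^2/k\rfloor$ and $r=1/(4\sqrt L)$. With small enough constants,
$$\mu_{2a}\ge a,\qquad\mu_{2a+k}\ge\sqrt L .$$
Choose disjoint sets $I_1,\dots,I_k$, each consisting of $L$ pairs in $\{1,\dots,a\}^2$. The pool consists of:

- the two vectors $(e_i+f_j)/2\pm\sqrt r\,g_l$, each with weight $1/8$, for $(i,j)\in I_l$;
- $(e_i+f_j)/2$ with weight $1/4$, for every other pair;
- all $e_i/2$ and $f_j/2$, each with weight one.

The total weight is $o(n)$. The matrix $n\Sigma$ is dominated by the diagonal matrix with entry $a$ on each $e_i$ and $f_j$, and entry $rL/4=\sqrt L/16$ on each $g_l$. So the pool lies in $\mathcal P(\lambda)$.

Let $t_{ij}$ count the queries belonging to the pair $(i,j)$, and put $\tau_l=\sum_{(i,j)\in I_l}t_{ij}$. The entries $(e_i,f_j)$, $(f_j,e_i)$ and $(g_l,g_l)$ give
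$$\|E\|_2^2\ge F(t):=\frac18\sum_{i,j}\Big(\frac14-t_{ij}\Big)^2+r^2\sum_l\Big(\frac L4-\tau_l\Big)^2 .$$
The value $F(0)$ is attained by querying $a/4+1$ copies of each $e_i/2$ and $f_j/2$, and zero vectors otherwise. For nonnegative integers $t_{ij}$,
$$F(t)-F(0)\ge\Big(\frac1{16}-\frac{r^2L}2\Big)\sum_{i,j}t_{ij}=\frac1{32}\sum_{i,j}t_{ij}.$$
So every minimizer has all $t_{ij}=0$ and misses all the $g_l$. Therefore
$$R(Q)\ge\frac{k\sqrt L}{16n}\asymp k^{1-\alpha}\asymp R_n(\|\cdot\|_2).\qquad∎$$
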